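\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\ol}[1]{\overline{#1}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cind}{\perp\!\!\!\perp}

\title{\bf A Short Proof of Instrumental Variable Identification of Marginal Structural Mean Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{michael2020} showed that signed weights built from a time-varying
instrument identify marginal structural mean models despite unmeasured
confounding. Their proof is a backward induction that tracks weights,
instruments and potential outcomes together. We give a shorter proof in which
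the instruments are removed first. Summed over all instrument paths, the
weighted density of the data collapses to the product of the covariate
transition densities, and the law of total expectation then finishes the
argument. The proof covers discrete and continuous treatments alike, invokes no
earlier identification result, and uses only part of the original independence
assumptions.
\end{abstract}

\section{Introduction}

Marginal structural models \citep{robins1998} describe how the distribution of
a potential outcome varies with a sequence of treatments. They are usually fit
by inverse probability weighting under the sequential randomization assumption
(SRA), which requires every confounder to be recorded. \citet{michael2020}
dispensed with this requirement by means of a binary instrumental variable (IV)
observed at each time. Their main result, Theorem 1, states that if no hidden
confounder modifies the additive effect of the IV on the treatment density,
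then certain signed weights do the job of the inverse probability weights. Here
we prove that theorem with two one-line recursions. The first contains no
outcome, and the second contains no instrument.

The cancellation at a single time point is due to \citet{wang2018}.
\citet[Lemma 2]{tchetgen2018} gave a longitudinal identity for binary
treatments, \citet{cui2023} treated Cox models, and
\citet[Theorem 4.1]{chen2025} allowed general instruments with discrete
treatments. The second half of our proof is the usual derivation of the
g-formula of \citet{robins1986}, which we write out. The closest precedent for
our plan comes from proximal inference: \citet[Theorem 2]{ying2023} first show
that their treatment bridge functions average to inverse propensity scores
given the hidden confounders, and then deduce identification. Our contribution
is to observe that the signed IV weights have the same property, by a direct
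summation, and that this replaces the induction of \citet{michael2020}.

Section \ref{section:background} sets out the model. Section
\ref{section:identification} states the theorem and the identity behind it,
Section \ref{section:comparison} records what the new argument saves, and
Section \ref{section:discussion} concludes. The complete proof is in the
appendix.

\section{Background}\label{section:background}

At each time $t=1,\ldots,T$ a subject has covariates $X_t=(L_t,U_t)$, of which
only $L_t$ is observed, then an instrument $Z_t\in\{0,1\}$, and then a
treatment $A_t\in\mathcal{A}$. The outcome $Y$ is part of a final observation
$X_{T+1}=L_{T+1}$, and $Y_{\ol a}$ is the potential outcome under the regime
$\ol a\in\mathcal{A}^T$. Histories are written $\ol A_t=(A_1,\ldots,A_t)$ and
$\ol A=\ol A_T$, and are empty at time $0$. As in \citet{michael2020},
$(\ol A,\ol Z,\ol X)$ has a density with respect to a product of
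$\sigma$-finite measures: $\mu=\mu_1\times\cdots\times\mu_T$ for the
treatments, counting measure for the instruments, and measures written $dx_t$
for the covariates. The letter $f$ stands for this density and for its
marginals and conditionals. A lower-case letter after a conditioning bar is a
value of the corresponding variable.

The hypotheses are those of \citet{michael2020}, with their numbering. Each is
imposed for all $t=1,\ldots,T$ and all regimes.

\begin{assumption}[Consistency]\label{a:cons}
$Y=Y_{\ol A}$.
\end{assumption}
\begin{assumption}[Latent SRA]\label{a:sra}
$Y_{\ol a}\cind A_t\mid \ol A_{t-1}=\ol a_{t-1},\ol X_t$.
\end{assumption}
\begin{assumption}[IV relevance]\label{a:rel}
$\EE(A_t\mid\ol A_{t-1},\ol Z_t,\ol L_t)\neq
 \EE(A_t\mid\ol A_{t-1},\ol Z_{t-1},\ol L_t)$ a.s.
\end{assumption}
\begin{assumption}[Exclusion restriction]\label{a:excl}
Intervening also on $\ol Z$ gives $Y_{\ol a\,\ol z}=Y_{\ol a}$.
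\end{assumption}
\begin{assumption}[IV--outcome independence]\label{a:out}
$\ol Z_t\cind (Y_{\ol a},X_{t+1})\mid \ol A_t=\ol a_t,\ol X_t$.
\end{assumption}
\begin{assumption}[IV--confounder independence]\label{a:conf}
$Z_t\cind\ol U\mid\ol A_{t-1},\ol Z_{t-1},\ol L_t$.
\end{assumption}
\begin{assumption}[IV positivity]\label{a:pos}
$0<\PP(Z_t=1\mid\ol A_{t-1},\ol Z_{t-1},\ol L_t)<1$ a.s.
\end{assumption}
\begin{assumption}[Independent compliance type]\label{a:ict}
The difference
\[
f(a_t\mid\ol a_{t-1},\ol z_{t-1},Z_t=1,\ol x_t)
-f(a_t\mid\ol a_{t-1},\ol z_{t-1},Z_t=0,\ol x_t)
\]
is a function $\Delta_t(a_t,\ol a_{t-1},\ol z_{t-1},\ol l_t)$ that does not
involve $\ol u_t$.
\end{assumption}

The weight is $1/\ol W$, where $\ol W=\ol W_T$, $\ol W_t=W_1\cdots W_t$, and
\begin{equation}\label{eq:weights}
W_t=(-1)^{1-Z_t}\,f(Z_t\mid\ol A_{t-1},\ol Z_{t-1},\ol L_t)\,
\Delta_t(A_t,\ol A_{t-1},\ol Z_{t-1},\ol L_t).
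\end{equation}

The original proof relies on two conventions, which we share and now spell out.
First, it takes the weights to be nonzero and divides by $\Delta_t$ at every
treatment level. Relevance is thus understood to mean
\begin{equation}\label{eq:nonzero}
\Delta_t(a_t,\ol A_{t-1},\ol Z_{t-1},\ol L_t)\neq0
\quad\text{a.s., for $\mu_t$-almost every $a_t$.}
\end{equation}
For a binary treatment this is exactly Assumption \ref{a:rel}. For other
treatments the theorem can fail unless relevance is read in this way; see
Example \ref{ex:relevance}.

Second, for a continuous treatment the event $\{\ol A=\ol a\}$ is null, so
versions of conditional laws matter \citep{gill2001}. We fix a version of the
law of $Y_{\ol a}$ given $(\ol A,\ol Z,\ol X)=(\ol a',\ol z,\ol x)$, jointly
measurable in $(\ol a,\ol a',\ol z,\ol x)$, and obtain coarser conditional laws
by averaging against $f$. The assumptions refer to these versions, at almost
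every regime and history of positive density. In particular, consistency says
that at $\ol a'=\ol a$ we recover the conditional law of $Y$, which is the
first step of the original proof. For discrete treatments this convention
imposes nothing.

\section{Identification by summing out the instruments}
\label{section:identification}

\begin{theorem}[\citealp{michael2020}]\label{theorem:1}
Under Assumptions \ref{a:cons}--\ref{a:ict}, read as in Section
\ref{section:background}, let $g$ be a measurable $\mathbb{R}^d$-valued
function such that $g(Y,\ol A)/\ol W$ is integrable. Then
\begin{equation}\label{eq:main}
\EE\bigl(g(Y,\ol A)/\ol W\bigr)
=\int_{\mathcal{A}^T}\EE\bigl(g(Y_{\ol a},\ol a)\bigr)\,\mu(d\ol a),
\end{equation}
and the right side converges absolutely.
\end{theorem}

The arXiv statement omits the expectation on the right of \eqref{eq:main} and
the argument $A_t$ in \eqref{eq:weights}. We have restored both, as its proof
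requires. Under a mean model $\EE(Y_{\ol a})=m_\beta(\ol a)$, the choice
$g(y,\ol a)=h(\ol a)(y-m_\beta(\ol a))$ makes the right side vanish and yields
estimating equations for $\beta$.

The first half of the proof, given in the appendix, shows that
\begin{equation}\label{eq:key}
\sum_{\ol z\in\{0,1\}^T}\frac{f(\ol a,\ol z,\ol x)}{\ol W}
=\prod_{t=1}^T f(x_t\mid\ol a_{t-1},\ol x_{t-1}).
\end{equation}
The $2^T$ signed terms therefore add up to a probability density in $\ol x$,
from which the instrument and treatment mechanisms have both disappeared. The
second half integrates the conditional mean of $g$ against this density.

\begin{remark}\label{rem:oracle}
Dividing \eqref{eq:key} by $f(\ol a,\ol x)$ gives
\[
\EE\bigl(1/\ol W\mid\ol A,\ol X\bigr)
=\prod_{t=1}^T\frac{1}{f(A_t\mid\ol A_{t-1},\ol X_t)},
\]
where the conditional mean is a finite sum. The right side is the weight an
analyst would use if $\ol U$ were observed. The IV weight works because it is a
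conditionally unbiased estimate of that weight.
\end{remark}

\begin{example}[Three treatment levels]\label{ex:relevance}
No proof can dispense with \eqref{eq:nonzero}. Take $T=1$, constant $U$ and
$Y_a$, independent fair coins $L,Z\in\{0,1\}$, and $A=L+Z$, with $\mu$ counting
measure on $\{0,1,2\}$. Assumptions \ref{a:cons}--\ref{a:ict} hold as
displayed, and $W_1=1/2$ always. But $\Delta_1$ vanishes at $a=2$, $l=0$, and
for $g=1$ the two sides of \eqref{eq:main} are $2$ and $3$.
\end{example}

\section{Comparison with earlier arguments}\label{section:comparison}

The only earlier proof we know of Theorem \ref{theorem:1} in this generality is
the original one. Write $G=g(Y_{\ol a},\ol a)$. That proof peels off one time
point after another from a signed integral over treatment, instrument and
covariate histories. Each step invokes Assumptions \ref{a:sra}, \ref{a:out},
\ref{a:conf} and \ref{a:ict}, and passes through the identity
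\begin{equation}\label{eq:old}
\EE(G\mid\ol a_t,\ol z_t,\ol x_t)=\EE(G\mid\ol a_{t-1},\ol z_{t-1},\ol x_t).
\end{equation}
This identity is not among the hypotheses. To justify it, one removes $\ol z_t$
by Assumption \ref{a:out}, removes $a_t$ by Assumption \ref{a:sra}, and puts
$\ol z_{t-1}$ back by Assumption \ref{a:out} at time $t-1$. For discrete
treatments the same induction can be written more briefly with iterated
expectations, but it still rests on \eqref{eq:old}. In their discrete-treatment
result, \citet[Assumption 4.2]{chen2025} postulate an independence of this kind
outright.

Summing over the instruments first saves three things. The identity
\eqref{eq:old} is never needed. No potential outcome is carried through the
manipulation of the weights. Finally, the signs cancel in a finite sum before
any integration, so Tonelli's theorem justifies all the iterated integrals and
no intermediate integrability has to be checked.

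Accordingly, the proof uses only two consequences of Assumption \ref{a:out}:
\begin{equation}\label{eq:weak}
\ol Z_t\cind X_{t+1}\mid\ol A_t,\ol X_t\quad(t<T),
\qquad\qquad
\ol Z\cind Y\mid\ol A,\ol X.
\end{equation}
Neither mentions a potential outcome. The next example shows that the new proof
applies where the old inductive step is false.

\begin{example}[Failure of the inductive step]\label{ex:weaker}
Take $T=2$ and no covariates. Let $Z_1,Z_2$ be Bernoulli$(1/2)$ and
$C_1,C_2,\xi$ be Bernoulli$(3/4)$, all independent. Put $A_t=Z_t$ if $C_t=1$
and $A_t=1-Z_t$ otherwise, so that $\Delta_t=\pm1/2$. Put $Y_{\ol a}=\xi$ if
$A_2=a_2$ and $Y_{\ol a}=C_1$ otherwise. Then $Y=\xi$, which gives
\eqref{eq:weak}. Since $\ol A$ is independent of $(C_1,\xi)$, each $Y_{\ol a}$
is Bernoulli$(3/4)$ given $\ol A$, which gives Assumption \ref{a:sra}.
Assumptions \ref{a:conf}--\ref{a:ict} are immediate, so our proof yields
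\eqref{eq:main}. However,
\[
\EE(Y_{\ol a}\mid\ol a,\ol z)=\EE(Y_{\ol a})=\tfrac34,
\qquad
\EE(Y_{\ol a}\mid a_1,z_1)=\tfrac38+\tfrac12\,\mathbf{1}\{z_1=a_1\}.
\]
Hence \eqref{eq:old} fails for $G=Y_{\ol a}$ at both $t=1$ and $t=2$.
\end{example}

\section{Discussion}\label{section:discussion}

Theorem \ref{theorem:1} is the g-formula for the full covariates $(L_t,U_t)$,
combined with the summation identity \eqref{eq:key}. The form of the weights
and Assumptions \ref{a:conf}--\ref{a:ict} enter only through the relation
\[
\sum_{z_t}f(a_t,z_t\mid\ol a_{t-1},\ol z_{t-1},\ol x_t)/W_t=1.
\]
The same proof therefore applies to an instrument with any finite number of
levels, and to any weights that satisfy this relation and depend only on the
history through time $t$. We have not revisited the partial converse or the
estimation theory of \citet{michael2020}.

\section{Appendix: Proof of Theorem \ref{theorem:1}}

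\begin{proof}
Identities between functions of $(\ol a,\ol z,\ol x)$ hold almost everywhere,
weights are evaluated at that point, and a term with a zero factor is zero.

\emph{Summing out the instruments.} Let $q_0=1$ and
$q_t=\sum_{\ol z_t}f(\ol a_t,\ol z_t,\ol x_t)/\ol W_t$, and write
$v=(\ol a_{t-1},\ol z_{t-1},\ol x_t)$. By Assumption \ref{a:conf},
$f(z_t\mid v)$ cancels the instrument density in $W_t$. Assumption \ref{a:ict}
then gives
\[
\sum_{z_t}\frac{f(\ol a_t,\ol z_t,\ol x_t)}{W_t}
=f(v)\,\frac{f(a_t\mid v,Z_t=1)-f(a_t\mid v,Z_t=0)}{\Delta_t}=f(v),
\]
the divisions being permitted by Assumption \ref{a:pos} and \eqref{eq:nonzero}.
By Assumption \ref{a:out} at time $t-1$ (trivially, if $t=1$),
$f(v)=f(x_t\mid\ol a_{t-1},\ol x_{t-1})\,f(\ol a_{t-1},\ol z_{t-1},\ol x_{t-1})$.
Divide by $\ol W_{t-1}$ and sum over $\ol z_{t-1}$ to get
\begin{equation}\label{eq:rec}
q_t=f(x_t\mid\ol a_{t-1},\ol x_{t-1})\,q_{t-1}.
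\end{equation}
This proves \eqref{eq:key} and shows that $q_t\ge0$.

\emph{Integrating out the covariates.} Suppose first that $g$ is real and
nonnegative. Put $G=g(Y_{\ol a},\ol a)$ and $e_t=\EE(G\mid\ol a_t,\ol x_t)$, so
that $e_0=\EE(G)$. Wherever $q_t\neq0$ we have $f(\ol a_t,\ol x_t)>0$, by the
definition of $q_t$, and there Assumption \ref{a:sra} gives
$e_t=\EE(G\mid\ol a_{t-1},\ol x_t)$. By \eqref{eq:rec} and the law of total
expectation,
\begin{equation}\label{eq:tower}
\int e_t\,q_t\,dx_t=e_{t-1}\,q_{t-1}.
\end{equation}
Assumption \ref{a:cons} and Assumption \ref{a:out} at time $T$ give
$\EE(g(Y,\ol A)\mid\ol a,\ol z,\ol x)=e_T$, which does not involve $\ol z$.
Since $g(Y,\ol A)/\ol W$ is integrable, we may condition on
$(\ol A,\ol Z,\ol X)$ and sum over $\ol z$. Tonelli's theorem and
\eqref{eq:tower} for $t=T,\ldots,1$ then yield
\[
\EE\bigl(g(Y,\ol A)/\ol W\bigr)
=\iint e_T\,q_T\,d\ol x\,\mu(d\ol a)
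=\int\EE\bigl(g(Y_{\ol a},\ol a)\bigr)\,\mu(d\ol a).
\]
In particular the right side is finite. For general $g$, apply this to the
positive and negative parts of each coordinate and subtract.
\end{proof}

\end{document}
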